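# Capturing Trees of Monotone Ridge Functions from Point Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth ridge function with a nonnegative direction can be recovered from point values at the rate of a function of one variable. We study whether this survives composition. We consider functions on $[0,1]^N$ computed by a tree of depth $D$ in which each variable enters once and each node applies a univariate function to a weighted mean of its inputs. The tree, the weights and the univariate functions are all unknown. We assume that these functions are bounded in $C^s$, $s>1$, and that their derivatives are bounded away from zero. We give a randomized adaptive algorithm which reaches expected uniform error $\epsilon$ from $CN\epsilon^{-1/s}\log^{1+2/s}(N/\epsilon)$ point values, with $C$ at most exponential in $D$. For fixed $D$, this is optimal in both $N$ and $\epsilon$ up to the logarithm. Exponentially many values are needed if one univariate function may be constant on an interval, or if the variables may enter twice. When the tree is known, we also capture compositions of arbitrary nondecreasing $C^s$ functions of $d$ variables from $n$ values at the rate $n^{-s/d}$, up to a logarithm and a factor exponential in $D$.

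## 1 Introduction

This paper concerns the recovery of a function $f$ on $\Omega=[0,1]^N$, in the uniform norm, from values at points of our choosing. For large $N$, smoothness of order $s$ is of little help, since it yields only the rate $n^{-s/N}$ from $n$ values. One therefore looks for structural models under which few queries suffice.

Cohen, Daubechies, DeVore, Kerkyacharian and Picard [7] showed that ridge functions $g(a\cdot x)$, with $a\ge0$ and $g\in C^s$, $s>1$, are such a model. They are captured to accuracy $O(L^{-s})$ from $O(N+L)$ queries. Extensions to $g(Ax)$ under nondegeneracy conditions appear in [10], and sparse additive models are treated in [21]. Without conditions of this kind, even one ridge function can require exponentially many queries [8, 17].

A much richer model is obtained by composition. Compositions of functions of few variables can be *represented* at rates independent of $N$ (see e.g. [18, 3]), and this is a common explanation for the success of deep networks. Such results do not say how to find the representation. In regression, Horowitz and Mammen [13] obtained the univariate $L_2$ rate for nested sums of unknown univariate functions, with the dimension and the pattern of nesting fixed. Schmidt-Hieber [19] treats general compositions. These results rest on entropy estimates, which do not settle matters in the uniform norm. There the regression rates are slower [14], and even exact queries are needed in exponential number for general ReLU networks [4].

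Query algorithms are known for read-once Boolean formulas and nonoverlapping perceptron networks [1, 11]. There are also results on recovering the weights of deep networks with a prescribed type of activation [9, 20]. We know of no earlier result giving the optimal uniform rate when the architecture and the activations are both unknown.

Our model is the following. Let $s>1$ and let $\nu$ be the integer with $\nu<s\le\nu+1$. For a function on $[0,1]$, put
$$\|g\|_*:=\sum_{j=1}^{\nu}\|g^{(j)}\|_{C[0,1]}+|g^{(\nu)}|_{\mathrm{Lip}(s-\nu)}.$$
Take a rooted tree with leaves $1,\dots,N$ and with at most $D$ nodes on each path from the root to a leaf. A node may have any number of children. At the leaves $i$ and at the other nodes $v$, define
$$F_i(x):=g_i(x_i),\qquad F_v(x):=g_v\Big(\sum_{v'\text{ child of }v}a_{v'}F_{v'}(x)\Big).\tag{1.1}$$
The weights in each sum are nonnegative and add up to one. Each *profile* $g_v:[0,1]\to[0,1]$, including those at the leaves, satisfies
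$$\|g_v\|_*\le M,\qquad |g_v'|\ge\lambda,\tag{1.2}$$
where $0<\lambda\le1/2$ and $M\ge2$ are fixed. We denote by $\mathcal D=\mathcal D(s,D;\lambda,M)$ the set of all functions $f=F_{\rm root}$, as the tree, the weights and the profiles vary. Profiles may decrease, so weights of unknown sign are covered by replacing $F$ with $1-F$.

In §3 we give a randomized algorithm which knows only $N,s,D,\lambda,M$. For any $L\ge2$, it asks for at most $CNL\log(NL)$ values of $f\in\mathcal D$ and returns $\hat f$ with
$$\mathbb E\|f-\hat f\|_{C(\Omega)}\le CL^{-s}\log^2(NL).\tag{1.3}$$
Here $C\le C_1^D$, with $C_1$ depending only on $s,\lambda,M$. In particular, the cost remains polynomial in $N$ when $D=O(\log N)$. For $D\ge2$, no algorithm using $NL$ values has worst-case expected error below $cL^{-s}$, even for additive functions. Thus at fixed depth, and up to logarithms, an unknown composition costs no more than a sum of $N$ univariate functions.

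The main difficulty is that we assume no lower bound on the weights or on the nonlinearity of the profiles, so the tree need not be identifiable. The algorithm finds part of the tree, paying for each node in proportion to the number of its variables. We then prove that the nodes it misses do no harm.

In §4 we allow small errors in the queried values. In §5 we show that, for a known tree, the lower bound in (1.2) can be dropped and the nodes can be arbitrary nondecreasing $C^s$ functions of $d$ variables. The rate is then that of dimension $d$. In §6 we prove the lower bound mentioned above and show that three small enlargements of $\mathcal D$ each restore the curse of dimensionality. Throughout, we count queries and not arithmetic operations.

## 2 Preliminaries on trees and approximation

In §§2–4, $C$ denotes constants bounded by $C_1^D$, with $C_1$ depending only on $s,\lambda,M$. We set
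$$\kappa:=(M/\lambda)^D,\quad \beta:=\min(s-1,1),\quad \theta:=\frac1{C_*NL^s},\quad \ell:=\lceil\log_2(1/\theta)\rceil .$$
Here $C_*$ is a constant of the same kind, large enough that $\theta^{-1}$ exceeds each of the finitely many factors $CNL^s$ which it has to absorb below. Thus $\ell\le C\log(NL)$.

Let $w_v$ be the product of the weights on the path from the root to $v$. For a set $B$ of variables, let $W_B:=\sum_{i\in B}w_i\le1$.

**Property P1:** *If the variables in $B$ equal $t$ and the others are fixed, then $f$, as a function of $t$, satisfies $\|f\|_*\le CW_B$. For $\xi\in[0,1]^N$, we have $|\xi\cdot\nabla f(x)-\xi\cdot\nabla f(x')|\le C\|x-x'\|_\infty^\beta$.*

To see this, suppose that $\phi:[0,1]\to[0,1]$ satisfies $|\phi^{(j)}|\le pA^j$ for $1\le j\le\nu$ and $|\phi^{(\nu)}|_{\mathrm{Lip}(s-\nu)}\le pA^s$, where $p\le1\le A$. By the chain rule, $g_v\circ\phi$ satisfies the same bounds with $A$ replaced by $C_1A$. A weighted mean of such functions satisfies them with the weighted mean of the numbers $p$. Induction from the leaves gives the first claim. The second holds because $\partial_if$ is $w_i$ times a product of at most $D$ derivatives of profiles.

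We next put $f$ in a normal form. Suppose that some variables are frozen at $0$. Suppose also that the others, called *active*, have $w_i>0$ and have been reflected where necessary so that $f$ increases in each. Multiply each $F_v$ by $w_v$ and by the signs of the derivatives of the profiles strictly above $v$. Absorb nodes without active variables as constants, and merge nodes having the same active variables.

The resulting nodes are identified with their sets of active variables, which we call *clusters*. They form a tree $\mathcal T$ in which each cluster with $|S|\ge2$ has at least two children, and
$$F_S=g_S(Z_S),\qquad Z_S:=\sum_{E\text{ child of }S}F_E,\qquad f=F_{\rm root}.$$
If $m$ nodes were merged into $S$, then $\lambda^m\le g_S'\le M^m$ on the range $I_S$ of $Z_S$. These exponents add up to at most $D$ along any path. Together with the chain rule estimate above, this gives the following.

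**Property P2:** *For $i\in S$, the derivatives $\partial_iF_S$ and $\partial_iZ_S$ lie in $[w_i/\kappa,\kappa w_i]$. We have $f=H_S(Z_S)$, where $H_S$ depends only on the variables outside $S$ and $1/\kappa\le H_S'\le\kappa$. The function $z\mapsto g_S'(W_Sz)$ has $C^{s-1}$ norm at most $C$.*

The bounds on first derivatives remain true if some of the $g_S$ are replaced by their secants over $I_S$.

We write $i\vee l$ for the smallest cluster containing two distinct variables $i$ and $l$. If $x$ and $x'$ differ only in coordinate $i$, and $S=i\vee l$, the chain rule gives
$$\frac{\partial_lf(x')}{\partial_lf(x)}=\frac{H_S'(Z_S(x'))}{H_S'(Z_S(x))}=\prod_{Q\in\mathcal T,\ Q\supseteq S}\frac{g_Q'(Z_Q(x'))}{g_Q'(Z_Q(x))}.\tag{2.1}$$
The use of ratios of derivatives to detect nested structure goes back to Leontief [15]; see [22] for a recent numerical use.

Order the active variables and consider the staircase path with segments
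$$\gamma_k(r):=(1-\theta,\dots,1-\theta,r,0,\dots,0),\qquad 0\le r\le1-\theta,$$
where $r$ is in position $k$. For $k\in S$ and $|S|\ge2$, let
$$\Delta_{S,k}(r):=\log g_S'(Z_S(\gamma_k(r)))-\log g_S'(Z_S(\gamma_k(0))).$$
We call $S$ *straight* if, for every $k\in S$, the inequality $|\Delta_{S,k}(r)|\le\theta$ holds at $r=1-\theta$ and for all $r$ outside a set of measure at most $1/L$.

**Lemma 2.1** *Let $e_S$ be the difference between $g_S$ and its secant over $I_S$. If $S$ is straight, then*
$$\|e_S\|_{C(I_S)}\le\int_{I_S}|e_S'|\le CW_SL^{-s}.\tag{2.2}$$

**Proof:** Let $c:=g_S'(Z_S(0))$ and $\phi(z):=g_S'(W_Sz)-c$. The domain of $\phi$ has length between $1/\kappa$ and $\kappa$. Along the staircase, $Z_S$ covers $I_S$ except for an end interval of length at most $\kappa\theta W_S$. The exceptional set on segment $k$ has an image of measure at most $\kappa w_k/L$. At all remaining points, $|\log g_S'-\log c|\le N\theta\le L^{-s}$. Hence $|\phi|\le CL^{-s}$ outside a set of measure at most $2\kappa/L$.

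We claim that $|\phi|\le CL^{1-s}$ everywhere. This is clear if $L\le4\kappa^2$. Otherwise, each point lies in a subinterval of length $4\kappa/L$, on which $\phi$ is within $CL^{1-s}$ of a polynomial of degree less than $\nu$. That polynomial is bounded by $CL^{1-s}$ on at least half of the subinterval. The Remez inequality [6] extends this bound to the whole subinterval, at the cost of a factor depending only on $\nu$. This proves the claim.

Integration now gives $\int_{I_S}|g_S'-c|\le CW_SL^{-s}$. Replacing $c$ by the mean of $g_S'$ at most doubles this integral. □

The second lemma says that a node with two inputs is determined by its values on a few segments. Its proof is a quantitative form of the exchange argument of conjoint measurement [16]. Let $\mathcal N$ be the set of functions
$$\Phi(y_1,y_2)=H(u_1(y_1)+u_2(y_2)),\qquad y\in[0,1]^2,$$
where the $u_j$ are nondecreasing, $\kappa$-Lipschitz and zero at $0$, and $H:\mathbb R\to\mathbb R$ has difference quotients in $[1/\kappa,\kappa]$. Let $\Lambda$ be the set of points of the square having a coordinate in $\{0,1,2^{-1},\dots,2^{-\ell}\}$. It consists of $2\ell+4$ segments.

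**Lemma 2.2** *Let $\Phi,\Phi^*\in\mathcal N$. Suppose that the inner functions of $\Phi$ are $C^1$ and satisfy $W_j/\kappa\le u_j'\le\kappa W_j$ for some $W_1,W_2>0$. If $|\Phi-\Phi^*|\le\delta$ on $\Lambda$, then $|\Phi-\Phi^*|\le C(\ell\delta+\theta)$ on $[0,1]^2$.*

**Proof:** Let $U_j:=u_j(1)$. By symmetry we may assume $U_2\le U_1$. We use $(p,q)=(u_1(y_1),u_2(y_2))$ as coordinates, and write the inner sum of $\Phi^*$ as $\phi(p)+\chi(q)$. If two points of $\Lambda$ have the same $p+q$, their values of $\phi(p)+\chi(q)$ differ by at most $2\kappa\delta$. With $q_j:=u_2(2^{-j})$, this gives
$$|\phi(q)-\chi(q)|\le2\kappa\delta,\qquad|\phi(p+q_j)-\phi(p)-\chi(q_j)|\le2\kappa\delta,\tag{2.3}$$
whenever $q\le U_2$ and $p+q_j\le U_1$.

We have $q_{j-1}\le2\kappa^2q_j$. Greedy subtraction therefore writes any $q\le U_2$ as a sum of at most $C\ell$ numbers $q_j$ and a remainder of size at most $\kappa^2\theta U_2$. Since $\phi$ has Lipschitz constant at most $\kappa^3/U_1$, the remainder changes $\phi$ by at most $C\theta$. Apply (2.3) along this sum, once starting from $p$ and once from $0$. We obtain
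$$|\phi(p+q)-\phi(p)-\chi(q)|\le C(\ell\delta+\theta),\qquad q\le U_2,\quad p+q\le U_1.\tag{2.4}$$

Now take any point $(p,q)$. If $p+q\le U_1$, compare it with $(p+q,0)\in\Lambda$. The two points have the same value of $\Phi$. By (2.4), their values of $\Phi^*$ differ by at most $C(\ell\delta+\theta)$.

If $p+q>U_1$, compare it with $(p',U_2)\in\Lambda$, where $p':=p+q-U_2\ge0$. By (2.3) and (2.4), both $\phi(p)-\phi(p')$ and $\chi(U_2)-\chi(q)$ are within $C(\ell\delta+\theta)$ of $\chi(U_2-q)$. The same conclusion follows. □

## 3 A randomized query algorithm

The queries are made in three steps. The first removes negligible variables, the second looks for clusters, and the third samples $f$ along segments adapted to the clusters found.

**QSTEP1: Select and orient the variables.** Ask for $f$ at $0$ and at the $N$ coordinate unit vectors. Freeze variable $i$ at $0$ if the $i$-th of these values differs from $f(0)$ by less than $L^{-s}/N$. Reflect each remaining variable for which the difference is negative.

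Each frozen variable has $w_i\le CL^{-s}/N$, so freezing changes $f$ by at most $CL^{-s}$. If at most one variable remains, we finish by univariate interpolation. Otherwise, $f$ denotes from now on the restricted function in its normal form. For each active variable, $\partial_if\ge\theta$.

To prepare the second step, put
$$\theta_j:=\theta^{10j},\qquad\rho:=\theta_{4D+4},\qquad h:=(\rho\theta^3)^{1/\beta}.$$
We need derivatives only at points whose coordinates are at most $1-\theta/2$. By P1, a forward difference with step $h$ gives $\xi\cdot\nabla f$ at such a point with error at most $C\rho\theta^3$. This remains true if the point is known only to within $h$. Since $\partial_if\ge\theta$, the ratios (2.1) and the logarithms of ratios of partial derivatives can be computed to within $\rho$ from $O(1)$ queries.

Our basic tool is a group test.

**Lemma 3.1** *Let $x,x'$ be two such points and let $y_l:=\partial_lf(x')/\partial_lf(x)$. Let $X$ be a set of active variables, $|c|\le2\kappa^2$ and $1\le j\le4D+1$. There is a procedure $\mathrm{FIND}(x,x',X,c,j)$ which either returns nothing after $O(1)$ queries, or returns an $l\in X$ with $|y_l-c|>\theta_{j+1}$ after $O(\ell)$ queries. If some $l\in X$ has $|y_l-c|>\theta_j$, it returns nothing with probability at most $4\theta^3$.*

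**Proof:** Draw independent $\xi_l$ uniformly from $[0,1]$. For $X'\subseteq X$, let
$$G(X'):=\sum_{l\in X'}\xi_l\big(\partial_lf(x')-c\,\partial_lf(x)\big)=\sum_{l\in X'}\xi_l\,\partial_lf(x)(y_l-c).$$
Four queries give this number to within $\rho$. Return nothing if the computed value of $|G(X)|$ is at most $\theta^4\theta_j$. If some $|y_l-c|>\theta_j$, the coefficient of $\xi_l$ exceeds $\theta\theta_j$ in modulus. Then $|G(X)|\le2\theta^4\theta_j$ has probability at most $4\theta^3$.

Otherwise halve $X$ repeatedly, keeping the half with the larger computed $|G|$. We arrive at a single $l$ with
$$|G(\{l\})|\ge\theta^4\theta_j/(4N)-4\rho\ge\theta^5\theta_j.$$
Hence $|y_l-c|\ge\theta^5\theta_j/\kappa>\theta_{j+1}$. □

We say that a call of FIND *errs* if it returns nothing although some $l\in X$ has $|y_l-c|>\theta_j$. The next lemma turns one observed discrepancy into a true cluster.

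**Lemma 3.2** *Suppose that we are given clusters $A\subsetneq P$, variables $k\in A$ and $l_0,l_1\in P\setminus A$, and $r\in[0,1-\theta]$. Suppose that $|y_{l_1}-y_{l_0}|>\theta_2/2$ for the pair of points $\gamma_k(0),\gamma_k(r)$. There is a procedure which, if no call of FIND errs, returns a cluster $X\in\mathcal T$ with $A\subsetneq X\subsetneq P$ after at most $C|X|\ell$ queries.*

**Proof:** We first construct a symmetric labelling of the pairs of variables. The function $t\mapsto\log(\partial_{l_1}f/\partial_{l_0}f)(\gamma_k(t))$ changes by at least $\theta\theta_2$ between $0$ and $r$. Bisect $\lceil3\log_2(1/\theta)\rceil$ times, always keeping the half with the larger computed change. We obtain an interval $[r',r'']$ of length at most $\theta^3$ on which the change is at least $\theta^5\theta_2$ in modulus.

Let $x:=\gamma_k(r')$ and $\omega:=f(\gamma_k(r''))-f(x)$, so that $0<\omega\le\kappa\theta^3$. For each active $i$, let $x^i$ be obtained from $x$ by increasing coordinate $i$ until $f(x^i)=f(x)+\omega$. The increase is at most $\omega/\theta\le\theta/2$. Whenever $x^i$ is needed, bisection locates it to within $h$ from $C\ell$ queries. By (2.1),
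$$\frac{\partial_lf(x^i)}{\partial_lf(x)}=\mu_{i\vee l},\qquad\text{where}\quad\mu_S:=\frac{H_S'\big(H_S^{-1}(f(x)+\omega)\big)}{H_S'\big(H_S^{-1}(f(x))\big)}.\tag{3.1}$$
Thus this ratio depends on $(i,l)$ only through $i\vee l$. Exact labellings of this kind are the symbolic ultrametrics of [5].

Since $x^k=\gamma_k(r'')$, we have $|\mu_{k\vee l_1}-\mu_{k\vee l_0}|\ge\theta^5\theta_2/\kappa^2>2\theta_3$. One of these two clusters, say $S_0$, therefore satisfies
$$|\mu_{S_0}-\mu_P|>\theta_3,\qquad A\subsetneq S_0\subsetneq P.\tag{3.2}$$

For a number $c$ and a level $j$, join $i,l\in P$ by an edge when $|\mu_{i\vee l}-c|>\theta_j$. Let $U(c,j)$ be the component of $k$ in this graph. Then $U(c,j)$ is the largest cluster $S$ with $\{k\}\subsetneq S\subseteq P$ and $|\mu_S-c|>\theta_j$, or is $\{k\}$ if there is none. Indeed, any two variables in different children of this $S$ are joined, and by maximality no edge leaves $S$. In particular, $U(c,j)\in\mathcal T$ for every $c$.

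We explore this component as follows. Start from $X=\{k\}$. For each $i\in X$ in turn, including those added later, call $\mathrm{FIND}(x,x^i,P\setminus X,c,j)$ and add its output to $X$, repeating until it returns nothing. Denote the final set by $X(c,j)$. The cost is at most $C\ell$ queries per element, and
$$U(c,j)\subseteq X(c,j)\subseteq U(c,j+1).\tag{3.3}$$
Consequently, if $X(c,j)=X(c,j+1)$, this set is a cluster.

The procedure now runs in rounds $n=2,4,8,\dots$. Round $n$ does the following.

1. Compute $\mu_{k\vee l}$ for $\min(n,|P|-1)$ variables $l\in P\setminus\{k\}$. Keep a maximal family of computed values which are pairwise more than $2\rho$ apart. At most $D$ values are kept, because $k$ lies in at most $D$ clusters.
2. For each kept value $c$ and each $j\le4D+1$, compute $X(c,j)$. Abandon an exploration as soon as it has more than $n$ elements.
3. If, for some $c$, two consecutive levels give the same set $X$, with $A\subsetneq X\subsetneq P$ and $|X|>n/2$, return $X$.

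Round $n$ costs at most $Cn\ell$ queries. It remains only to show that some round succeeds.

For $j\ge3$, the clusters $U(\mu_P,j)$ increase with $j$. They contain $S_0$ by (3.2), and they differ from $P$. They take at most $D$ values, so for some $3\le j\le4D-1$,
$$U(\mu_P,j)=U(\mu_P,j+4)=:S^*.$$
Consider the round with $n/2<|S^*|\le n$, if it is reached. One of the variables $l$ examined in this round lies outside $S^*$, and for it $|\mu_{k\vee l}-\mu_P|\le\theta_{j+4}$. Some kept value $c$ thus satisfies $|c-\mu_P|\le\theta_{j+4}+3\rho\le2\theta_{j+4}$.

For this $c$ we have $|\mu_{S^*}-c|>\theta_{j+1}$, while $|\mu_S-c|\le3\theta_{j+4}<\theta_{j+3}$ whenever $S^*\subsetneq S\subseteq P$. Hence $U(c,j+1)=U(c,j+3)=S^*$. By (3.3), $X(c,j+1)=X(c,j+2)=S^*$, and the round succeeds. □

**QSTEP2: Search for clusters along the staircase.** Let $R$ consist of $1-\theta$ and of $L\ell$ independent uniform points of $[0,1-\theta]$. Let $\hat{\mathcal T}$ consist initially of the root and the singletons. For each active $k$ and each $r\in R$, run the following test for every $P\in\hat{\mathcal T}$ with $\{k\}\subsetneq P$.

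Let $A$ be the child of $P$ in $\hat{\mathcal T}$ which contains $k$. Pick $l_0\in P\setminus A$, and let $c$ be the computed value of $y_{l_0}$ for the pair $\gamma_k(0),\gamma_k(r)$. Call $\mathrm{FIND}(\gamma_k(0),\gamma_k(r),P\setminus A,c,1)$. If it returns a variable $l_1$, apply Lemma 3.2, add the resulting set to $\hat{\mathcal T}$, and restart the tests for this pair $(k,r)$. Pass to the next pair when all the tests return nothing.

**Lemma 3.3** *With probability at least $1-L^{-s}$, QSTEP2 ends after at most $CNL\ell$ queries, we have $\hat{\mathcal T}\subseteq\mathcal T$, and every cluster in $\mathcal T\setminus\hat{\mathcal T}$ is straight.*

**Proof:** As long as no call errs, each application of Lemma 3.2 adds a new member of $\mathcal T$. Since $\sum_{S\in\mathcal T}|S|\le DN$, these applications cost at most $CN\ell$ queries in all. The other tests cost at most $CNL\ell$. In particular, there are at most $\theta^{-2}$ calls of FIND up to the first error, so an error occurs with probability at most $4\theta$.

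Suppose that none occurs. Let $S$ be missing from the final $\hat{\mathcal T}$, and let $S^+$ be its parent in $\mathcal T$. Fix $k\in S$ and $r\in R$. Among the last tests for $(k,r)$, there is one with $A\subsetneq S\subsetneq S^+\subseteq P$. The set $P\setminus A$ contains variables $l,l'$ with $k\vee l=S$ and $k\vee l'=S^+$. This test returned nothing, so $|y_l-y_{l'}|\le2\theta_1$. By (2.1),
$$|\Delta_{S,k}(r)|=|\log(y_l/y_{l'})|\le2\kappa^2\theta_1\le\theta.$$

For a fixed cluster which is not straight, the probability that $|\Delta_{S,k}(r)|\le\theta$ for all $k\in S$ and $r\in R$ is at most $(1-1/L)^{L\ell}\le\theta$. The total probability of failure is therefore at most $(N+4)\theta\le L^{-s}$. □

If the query bound of Lemma 3.3 is exceeded, or if some step cannot be carried out, the algorithm stops and returns $0$.

**QSTEP3: Sample two-dimensional slices.** For each $P\in\hat{\mathcal T}$ with $|P|\ge2$, divide its list of children in $\hat{\mathcal T}$ into two nearly equal parts. Continue in this way until single children remain. The unions which get divided are called *blocks*. Each block comes with a partition $B=B_1\cup B_2$, and each $B_j$ is a block or a singleton. There are fewer than $N$ blocks, and
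$$\sum_BW_B\le D\lceil\log_2N\rceil.\tag{3.4}$$

Draw $t$ uniformly from $[0,1]$. Let $\Phi_B(y_1,y_2)$ be the value of $f$ when the variables in $B_j$ equal $y_j$ and the other active variables equal $t$. On each segment of $\Lambda$, interpolate $\Phi_B$ by piecewise polynomials of degree $\nu$ on $L$ equal intervals. This takes at most $CNL\ell$ queries in all. By P1, the interpolation error is at most $CW_BL^{-s}$.

No further queries are made. The reconstruction has two steps.

**RSTEP1: Fit each slice.** Choose $\Phi_B^*\in\mathcal N$ whose largest deviation from the interpolants on $\Lambda$ is within $\theta$ of the infimum over $\mathcal N$. By monotonicity and continuity, for each $y\in[0,1]^2$ there is a number $\psi_B(y)\in[0,1]$ with
$$\Phi_B^*(\psi_B(y),\psi_B(y))=\Phi_B^*(y).$$

**RSTEP2: Move the point to the diagonal.** Given $x$, set $t_{\{i\}}:=x_i$ and recursively $t_B:=\psi_B(t_{B_1},t_{B_2})$. For the block $B$ of all active variables, define $\hat f(x):=\Phi_B^*(t_{B_1},t_{B_2})$, truncated to $[0,1]$.

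To analyze $\hat f$, fix an outcome of QSTEP2 for which the conclusions of Lemma 3.3 hold. Replace $g_S$ by its secant for every $S\in\mathcal T\setminus\hat{\mathcal T}$, and denote the resulting functions by $\tilde F_S$, $\tilde Z_S$ and $\tilde f$. All ranges are unchanged. Since $\sum_{Q\in\mathcal T,\,Q\subseteq S}W_Q\le DW_S$, Lemma 2.1 gives
$$|F_S-\tilde F_S|\le CW_SL^{-s},\qquad|f-\tilde f|\le CL^{-s}.\tag{3.5}$$

Fix $P\in\hat{\mathcal T}$ with $|P|\ge2$. Let $E$ run over its children in $\hat{\mathcal T}$, and let $S$ run over the missing clusters lying between $P$ and these children. Expanding the secants, we find
$$\tilde Z_P=\text{const}+\sum_E\pi_E\tilde F_E,\qquad Z_P-\tilde Z_P=\sum_E\pi_E(F_E-\tilde F_E)+\sum_S\pi_Se_S(Z_S).\tag{3.6}$$
Each $\pi$ is a product of secant slopes along a path, so it is at most $\kappa$.

Let $B$ be a block formed from the children of $P$. For $j=1,2$, define
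$$u_j(z):=\sum_{E\subseteq B_j}\pi_E\big(\tilde F_E(z,\dots,z)-\tilde F_E(0)\big).$$
Then $W_{B_j}/\kappa\le u_j'\le\kappa W_{B_j}$.

Using (3.5) separately on each slice would lose a factor $N$ in the final error. The random choice of $t$ avoids this.

**Lemma 3.4** *For each $t$ there is a function $\Phi_B^0=H(u_1+u_2)\in\mathcal N$ such that $\delta_B:=\|\Phi_B-\Phi_B^0\|_{C([0,1]^2)}$ satisfies $\mathbb E_t\,\delta_B\le CW_BL^{-s}$.*

**Proof:** On the slice we have $f=H_P(Z_P)$, with $H_P$ fixed, and $\tilde Z_P=u_1+u_2+\text{const}$. Extend $H_P$ to $\mathbb R$ with slope one and let $H$ be a suitable translate of it. Then $\delta_B$ is at most $\kappa$ times the oscillation of $Z_P-\tilde Z_P$ on the slice. We bound this oscillation by (3.6).

The terms with $E\not\subseteq B$ are constant on the slice. By (3.5), those with $E\subseteq B$ contribute at most $CW_BL^{-s}$.

For a missing cluster $S$, the range of $Z_S$ on the slice is an interval $J_S(t)$ of length at most $\kappa W_{S\cap B}$. Its left endpoint increases with $t$ at a rate of at least $W_{S\setminus B}/\kappa$. A fixed $z$ therefore lies in $J_S(t)$ with probability at most
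$$\min\Big(1,\frac{\kappa^2W_{S\cap B}}{W_{S\setminus B}}\Big)\le\frac{2\kappa^2W_{S\cap B}}{W_S}.$$
By (2.2), the expected oscillation of $e_S(Z_S)$ is at most
$$\mathbb E_t\int_{J_S(t)}|e_S'|\le CW_{S\cap B}L^{-s}.$$
Finally, $\sum_SW_{S\cap B}\le DW_B$. □

**Theorem 3.5** *Let $s>1$, $L\ge2$ and $f\in\mathcal D(s,D;\lambda,M)$. The algorithm asks for at most $CNL\log(NL)$ values of $f$, and its output satisfies*
$$\mathbb E\|f-\hat f\|_{C(\Omega)}\le CL^{-s}\log^2(NL).$$
*Here $C\le C_1^D$, with $C_1$ depending only on $s,\lambda,M$.*

**Proof:** The queries have already been counted. Freezing costs at most $CL^{-s}$. The exceptional event of Lemma 3.3 contributes at most $L^{-s}$, because $f$ and $\hat f$ take values in $[0,1]$. We now work outside this event.

The function $\Phi_B^0$ is a competitor in RSTEP1. Hence $|\Phi_B^*-\Phi_B^0|\le C(\delta_B+W_BL^{-s}+\theta)$ on $\Lambda$. By Lemma 2.2, on the whole square,
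$$|\Phi_B^*-\Phi_B^0|\le\eta_B:=C\ell(\delta_B+W_BL^{-s}+\theta).$$
For $z=\psi_B(y)$, it follows that
$$|u_1(z)+u_2(z)-u_1(y_1)-u_2(y_2)|\le2\kappa\eta_B.$$
Suppose that the variables in $B_j$ equal $y_j$, and reset all the variables in $B$ to $z$. By (3.6), this changes $\tilde f$ by at most $2\kappa^2\eta_B$, whatever the values of the variables outside $B$.

Starting from any $x$, perform these resets from the bottom up, for every block except the largest. At the resulting point, the largest block $B$ gives $f=\Phi_B(t_{B_1},t_{B_2})$, which is within $\delta_B+\eta_B$ of $\hat f(x)$. Using (3.5) at the first and last points, we obtain
$$\|f-\hat f\|_{C(\Omega)}\le CL^{-s}+C\sum_B\eta_B.$$
By Lemma 3.4, (3.4) and $N\theta\le L^{-s}$, the right side has expectation at most $C\ell^2L^{-s}$. □

For $0<\epsilon\le1/2$, taking $L$ of order $C\epsilon^{-1/s}\log^{2/s}(N/\epsilon)$ gives the query bound in the abstract.

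## 4 Stability under inexact queries

The algorithm tolerates errors which, at fixed depth, are polynomially small in $N$ and $L$. This is the same type of stability as in Theorem 4.1 of [7].

**Theorem 4.1** *There is a number $p$, depending only on $s$, such that Theorem 3.5 remains true when each queried value carries an arbitrary error of size at most $\tau\le(CNL)^{-pD}$.*

**Proof:** Choose $p$ and $C$ so that $\tau\le h\rho\theta^3$. We check each use of the queried values.

In QSTEP1, the signs for the active variables are correct, and the threshold moves by at most a factor two. Each forward difference acquires an extra error of at most $2\tau/h\le2\rho\theta^3$, which is within the error already allowed. In the bisection for $x^i$, a comparison can be wrong only within distance $2\tau/\theta\le h/4$ of $x^i$. This point is therefore still located to within $h$. In QSTEP3, the interpolation errors increase by at most $C\tau\le\theta$, and this is covered by the term $\theta$ in $\eta_B$. □

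## 5 The case of a known tree

When the tree is given, monotonicity suffices without any lower bound on slopes. Fix a tree of depth $D$ in which each node has at most $d$ children. Keep $F_i=g_i(x_i)$ at the leaves, and let
$$F_v=G_v(F_{v_1},\dots,F_{v_m})$$
at a node with children $v_1,\dots,v_m$. We assume that all the $g_i$ and $G_v$ take values in $[0,1]$, are nondecreasing in each variable, and have $C^s$ norm at most $M$. These are the monotone members of the compositional classes of [18, 3].

**Theorem 5.1** *Let the tree be known, and let $s>1$ and $L\ge2$. Suppose that the queried values have errors at most a given $\tau\ge0$. There is a deterministic algorithm which asks for at most $CNL^d\log L$ values of any such $f$ and returns $\hat f$ with*
$$\|f-\hat f\|_{C(\Omega)}\le CN(L^{-s}+\tau).$$
*Here $C\le C_1^D$, with $C_1$ depending only on $s,d,M$.*

**Proof:** A *context* $c$ for a node $v$ assigns values to the variables not below $v$. We require it to be constant on each subtree hanging from the path between the root and $v$. Each node attains its whole range on the diagonal of its variables. Therefore every assignment has the same effect as some context.

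Let $\phi_c(t)$ be the value of $f$ in context $c$ when all variables below $v$ equal $t$. Let $\Phi_c(y)$ be its value when those below $v_j$ equal $y_j$. Let $t(y)$ be the smallest diagonal value which gives $F_v$ the same value as $y$ does. Then $t(y)$ is nondecreasing in $y$, and $\Phi_c(y)=\phi_c(t(y))$ for all $c$.

By the chain rule argument of §2, these functions have $C^s$ norm at most $C$. Use the grid of mesh $1/L$, and let $e_0:=C(L^{-s}+\tau)$. On any grid cube, interpolation from $(\nu+1)^d$ queries gives a polynomial within $e_0$ of $\Phi_c$. The same holds for $\phi_c$ on any grid interval.

We work from the root down. Suppose that for all contexts of $v$ we know functions $\hat\phi_c$ with $|\hat\phi_c-\phi_c|\le e$, where $e\ge e_0$. At the root this follows by interpolation. We shall use $O(L^d\log L)$ queries to find $\psi_v$ such that
$$|\Phi_c(y)-\phi_c(\psi_v(y))|\le C_0e\quad\text{for all }y\text{ and }c,\tag{5.1}$$
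where $C_0$ denotes constants depending only on $s$. Then $\hat\phi_c(\psi_v(y))$ supplies the hypothesis at each child of $v$, with error $(C_0+1)e$. Once all the $\psi_v$ are known, we move $x$ to the diagonal as in RSTEP2 and evaluate the interpolant at the root. Summing (5.1) over the at most $DN$ nodes proves the theorem.

To obtain (5.1), choose grid points $0=t_0<\dots<t_K=1$ as follows. Let $t_{p+1}$ be the first grid point after $t_p$ for which some context $c_p$ has $\hat\phi_{c_p}(t_{p+1})-\hat\phi_{c_p}(t_p)>6e$. If there is none, let $t_{p+1}=1$. We call $[t_p,t_{p+1}]$ band $p$. Each $\phi_c$ rises by at most $8e$ on this band before its last grid interval $I_p$.

For $p\le K-2$, test $p$ compares an approximation of $\Phi_{c_p}(y)$, accurate to $e$, with the mean of $\hat\phi_{c_p}(t_p)$ and $\hat\phi_{c_p}(t_{p+1})$. A high outcome implies $t(y)\ge t_p$, and a low one implies $t(y)\le t_{p+1}$. Set $t_{-1}:=0$, and regard test $-1$ as high and test $K-1$ as low. Binary search then finds, from $O(\log L)$ queries, an index $p(y)$ with
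$$t_{p(y)}\le t(y)\le t_{p(y)+2}.$$
We do this once for each grid vertex $y$.

Next consider the vectors of values of the $\hat\phi_c$ at $\nu+1$ equally spaced points of $I_p$. Select among them a basis of their span whose determinant is at least half the supremum in modulus. This is a barycentric spanner in the sense of [2]. By Cramer's rule, each of the vectors is a combination of the selected ones with coefficients in $[-2,2]$. Every $\phi_c$ is within $e$ of a polynomial of degree $\nu$ on $I_p$. Hence it is within $C_0e$, on all of $I_p$, of the same combination of the selected functions. We attach the selected contexts to band $p$, together with $c_p$ when it exists.

Let $Q$ be a grid cube with lowest and highest vertices $y^-$ and $y^+$. Interpolate $\Phi_c$ on $Q$ for all contexts attached to bands $p(y^-),\dots,p(y^+)+1$. The number of these bands is at most $p(y^+)-p(y^-)+2$, which is nonnegative. Along a chain of cubes in the direction $(1,\dots,1)$, this bound telescopes to at most $3L$. There are at most $dL^{d-1}$ chains, so the interpolation takes $O(L^d)$ queries.

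For $y\in Q$, the number $t(y)$ lies between $t_{p(y^-)}$ and $t_{p(y^+)+2}$. Running the intermediate tests on the interpolants confines it to at most two adjacent bands. Choose $\psi_v(y)$ in this window so that $\hat\phi_c(\psi_v(y))$ is within $2e$ of the interpolant of $\Phi_c$ at $y$, for every context attached to these bands. Such a choice exists, because $t(y)$ qualifies.

For these contexts, $\phi_c$ changes by at most $4e$ between $t(y)$ and $\psi_v(y)$. By monotonicity, the same bound holds on every subinterval. The interval between the two points splits into at most four pieces, each lying in some $I_p$ or in the preceding part of its band. On each piece, every $\phi_c$ changes by at most $C_0e$. This proves (5.1). □

Since $N\le d^D$ here, the factors $N$ in the theorem can be absorbed into $C$. The theorem also applies to (1.1) with a known tree and nondecreasing profiles which may have flat parts. One splits each weighted mean into binary ones, so that $d=2$ and the depth is $O(D\log N)$. At fixed $D$, the resulting cost is polynomial in $N$ and $1/\epsilon$.

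## 6 Concluding remarks

### 6.1 The requirements on the model

Three features of $\mathcal D$ are each needed for Theorem 3.5.

**Proposition 6.1** *Let $N$ be even and $D\ge4$. Enlarge $\mathcal D$ in any one of the following ways:*

*(a) the profile at the root need only be nondecreasing, with $\|g\|_*\le M$;*

*(b) each variable may label two leaves;*

*(c) the root may be a smooth function of two inputs, of bounded $C^s$ norm, with both partial derivatives in $[1/4,3/4]$.*

*Then every randomized algorithm using at most $e^{N/64}/4$ exact queries has worst-case expected uniform error at least $c$, where $c>0$ depends only on $s$.*

**Proof:** Choose a random half of the variables. Let $p(x)$ be their mean, let $q(x)$ be the mean of the others, and put $\bar x:=(p+q)/2$. For fixed $x$, Hoeffding's inequality for sampling without replacement [12] gives $|p-q|>1/4$ with probability at most $2e^{-N/64}$.

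In each case we construct two functions $f_\pm$ at a fixed positive distance from each other. Wherever $|p-q|\le1/4$, both will equal a function $f_0$ which does not depend on the chosen half. With probability at least $1/2$, all the queries that the algorithm makes on $f_0$ lie in this region. It then gives the same output for $f_+$ and $f_-$, and the proposition follows.

Let $b$ be a smooth bump supported in $(3/4,1)$, with $b(7/8)=1$. For a small $c_0>0$, put
$$h_\pm(t):=t\pm c_0b(t),\qquad z_\pm:=(h_\pm(p)+q)/2.$$
The profiles $h_\pm$ satisfy (1.2). If $|p-q|\le1/4$, then either $z_+=z_-=\bar x$, or all three numbers exceed $5/8$.

For (a), let $f_\pm:=G(z_\pm)$, with $G$ smooth, strictly increasing on $[0,5/8]$ and constant on $[5/8,1]$. Then $f_0=G(\bar x)$.

For (b), let $f_\pm:=(G(z_\pm)+z_\mp)/2$, with $G(t):=t+c_0(5/8-t)_+^{\nu+1}$. Since $z_++z_-=2\bar x$, we may take $f_0=(G(\bar x)+\bar x)/2$. In both (a) and (b), the two functions differ at $(p,q)=(7/8,0)$.

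For (c), let $f_\pm:=\bar x\pm c_0b(p)b(1-q)$ and $f_0=\bar x$. The two functions differ at $(p,q)=(7/8,1/8)$. □

By Theorem 5.1, the difficulty in examples (a) and (c) comes entirely from not knowing the tree. Example (c) has the form $g(Ax)$, with $g$ increasing and $A$ a nonnegative matrix with two rows. So positivity does not make the general model $g(Ax)$ of [7, §6.1] tractable in the uniform norm.

### 6.2 Optimality of the rate

**Proposition 6.2** *Let $D\ge2$. Every randomized algorithm using at most $NL$ exact queries has worst-case expected uniform error at least $cL^{-s}$ on $\mathcal D$, where $c>0$ depends only on $s$.*

**Proof:** Let $K:=2L$, $n:=NL$ and $m:=NK=2n$. Let $b\ge0$ be a smooth bump supported in $(0,1)$, with maximum one. For $z\in[-1,1]^m$, define
$$f_z(x):=\frac1N\sum_{i=1}^N\Big(x_i+c_0K^{-s}\sum_{j=0}^{K-1}z_{ij}\,b(Kx_i-j)\Big).$$
If $c_0$ is small, then $f_z\in\mathcal D$. Choosing each coordinate of $x$ separately shows that
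$$\|f_z-f_{z'}\|_{C(\Omega)}\ge\frac{c_0K^{-s}}{2N}\sum_i\max_j|z_{ij}-z'_{ij}|\ge\frac{c_0K^{-s}}{2m}\|z-z'\|_1.$$

Take $z$ uniform on the cube and fix the random choices of the algorithm. Let $f_{\hat z}$ be a member of the family nearest to its output. The error is at least $\|f_z-f_{\hat z}\|_{C(\Omega)}/2$.

Each query reveals one linear functional of $z$. We may assume that there are exactly $n$ of these, chosen adaptively and orthonormal. The vector of answers then lies in the Euclidean ball of radius $\sqrt m$ in $\mathbb R^n$. Given the answers, $z$ lies in an affine space of dimension $n$. Moreover, $\|z-\hat z\|_1\le\delta m$ implies $\|z-\hat z\|_2\le\sqrt{2\delta m}$.

A ball of radius $r$ in $\mathbb R^n$ has volume at most $(2\pi e r^2/n)^{n/2}$. Applying Fubini's theorem one functional at a time, we obtain
$$\mathbb P\big(\|z-\hat z\|_1\le\delta m\big)\le2^{-m}(4\pi e)^{n/2}(8\pi e\delta)^{n/2}=\big(\pi e\sqrt{2\delta}\big)^n.$$
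For a small absolute $\delta$, this is at most $1/2$. The average error is thus at least $cL^{-s}$. Averaging over the random choices of the algorithm completes the proof. □

### 6.3 Comparison with [7]

The class $\mathcal D$ does not contain the class of [7], where the single profile need not be monotone. Proposition 6.1 shows that this freedom cannot be kept when the tree is unknown. The factor $N$ multiplying $L$, which is absent in [7], is forced by the $N$ unknown profiles at the leaves.

Several questions remain. We do not know whether the rate of Theorem 3.5 can be reached deterministically, or whether the exponential dependence on $D$ is necessary. For a known tree with flat profiles, §5 gives the exponent $2/s$, and we do not know whether $1/s$ is possible. It would also be of interest to replace $N$ by $\log N$ when the weights $w_i$ are compressible, as is done in [7] for one ridge function.

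## References

[1] D. Angluin, L. Hellerstein and M. Karpinski, *Learning read-once formulas with queries*, J. ACM, **40**(1993), 185–210.

[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., **74**(2008), 97–114.

[3] M. Bachmayr, A. Nouy and R. Schneider, *Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions*, arXiv:2112.01474.

[4] J. Berner, P. Grohs and F. Voigtlaender, *Learning ReLU networks to high uniform accuracy is intractable*, ICLR, 2023.

[5] S. Böcker and A. Dress, *Recovering symbolically dated, rooted trees from symbolic ultrametrics*, Adv. Math., **138**(1998), 105–125.

[6] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[7] A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian and D. Picard, *Capturing ridge functions in high dimensions from point queries*, Constr. Approx., **35**(2012), 225–243.

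[8] B. Doerr and S. Mayer, *The recovery of ridge functions on the hypercube suffers from the curse of dimensionality*, arXiv:1903.10223.

[9] C. Fiedler, M. Fornasier, T. Klock and M. Rauchensteiner, *Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples*, Appl. Comput. Harmon. Anal., **62**(2023), 123–172.

[10] M. Fornasier, K. Schnass and J. Vybíral, *Learning functions of few arbitrary linear parameters in high dimensions*, Found. Comput. Math., **12**(2012), 229–262.

[11] T. Hancock, M. Golea and M. Marchand, *Learning nonoverlapping perceptron networks from examples and membership queries*, Machine Learning, **16**(1994), 161–183.

[12] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., **58**(1963), 13–30.

[13] J. Horowitz and E. Mammen, *Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions*, Ann. Statist., **35**(2007), 2589–2619.

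[14] A. Juditsky, O. Lepski and A. Tsybakov, *Nonparametric estimation of composite functions*, Ann. Statist., **37**(2009), 1360–1404.

[15] W. Leontief, *Introduction to a theory of the internal structure of functional relationships*, Econometrica, **15**(1947), 361–373.

[16] R. D. Luce and J. Tukey, *Simultaneous conjoint measurement: a new type of fundamental measurement*, J. Math. Psych., **1**(1964), 1–27.

[17] S. Mayer, T. Ullrich and J. Vybíral, *Entropy and sampling numbers of classes of ridge functions*, Constr. Approx., **42**(2015), 231–264.

[18] H. Mhaskar and T. Poggio, *Deep vs. shallow networks: an approximation theory perspective*, Anal. Appl., **14**(2016), 829–848.

[19] J. Schmidt-Hieber, *Nonparametric regression using deep neural networks with ReLU activation function*, Ann. Statist., **48**(2020), 1875–1897.

[20] J. Tang, Q. Chen, S. Ding and C. Fang, *Beyond overparameterization: provable learning of input-convex multi-layer polynomial networks with active queries*, arXiv:2610.04999.

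[21] H. Tyagi and J. Vybíral, *Learning general sparse additive models from point queries in high dimensions*, arXiv:1801.08499.

[22] S.-M. Udrescu, A. Tan, J. Feng, O. Neto, T. Wu and M. Tegmark, *AI Feynman 2.0: Pareto-optimal symbolic regression exploiting graph modularity*, NeurIPS, 2020.
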